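# Exponential lower bounds on branch-and-cut for multi-stage stochastic integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much work is needed to pass from the convex hulls of individual scenarios to an optimality proof for a stochastic mixed 0-1 program. We consider branch-and-cut in the original variables, with cuts and branches taken from arbitrary disjunctions on the integer variables. For a polynomially solvable two-stage problem with $n$ scenarios, we prove that $2^{\Omega(\sqrt n)}$ steps are needed to bring the relative gap below $n^{-5}$. This holds even if all valid inequalities on fewer than half of the scenarios are free. For single-item stochastic lot-sizing with two capacity values, an exact proof can need exponentially many steps in the number of scenarios, provided that cuts use no branching constraints other than variable fixings. In the uncapacitated case, the convex hull can need linearly many rounds of mixing cuts, and separating the tree inequalities is NP-complete.

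## 1 Introduction

This paper concerns the limits of cutting plane methods for stochastic integer programs. Guan, Ahmed and Nemhauser [13] proposed a way to carry polyhedral knowledge from a deterministic model to its scenario-tree version. Inequalities for single scenarios are combined by *pairing* into *tree inequalities*, which are then used in branch-and-cut. The method works well on random lot-sizing instances. Is there a combination scheme, possibly much more elaborate, that always succeeds in few steps when the stochastic problem itself is easy?

We show that no scheme based on disjunctions of the integer variables does. Our main result, Theorem 2, concerns a two-stage problem that reduces to an assignment problem. Its lower bound allows cuts of any rank, locally valid cuts, arbitrary disjunctions, arbitrary coefficients and an objective cutoff, and it holds for an inverse polynomial optimality gap. The main tool is a general theorem about approximately linear functions.

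We then turn to the lot-sizing sets of [13].

- With capacities 2 and 4 and small integer data, an exact proof can need exponentially many steps (Theorem 3). Here cuts may use neither a cutoff nor branching constraints other than variable fixings.
- Without capacities and with four stages, the convex hull can need a number of rounds of mixing cuts linear in the number of scenarios (Theorem 4).
- Separating the tree inequalities, which [13] does heuristically, is NP-complete with three stages and no capacities (Theorem 5).

The closest earlier lower bounds use monotone interpolation on specially built combinatorial systems. They cover Chvátal–Gomory cuts [19], split cuts [5], mixing cuts [6] and branching on split disjunctions [12]. See [3] for comparisons of such proof systems. In our model every pure 0-1 program is solved by one disjunction, so a different argument is needed.

Dey and Shah [10] prove an exponential bound for branching without cuts on deterministic uncapacitated lot-sizing, where the inequalities of [2] remove the difficulty. The strength of single-scenario cuts is analyzed in [9]. Lot-sizing on a tree is related to mixing in [11], and its uncapacitated version is solved in polynomial time in [14].

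Section 2 defines the model and Section 3 develops the main tool. Sections 4 and 5 treat the assignment problem and lot-sizing. Section 6 lists open questions.

## 2 Notation and Preliminaries

### 2.1 Path and tree sets

A stochastic mixed 0-1 program on a scenario tree has continuous variables $x$, binary variables $y$ and an affine objective $f$. Node probabilities are absorbed into $f$. Let $\mathcal P(i)$ be the path from the root to node $i$. A *scenario* is a path to a leaf. Short scenarios may be padded with nodes of zero demand and cost.

Following [13], the feasible set is the *tree set*, and the constraints along one path define a *path set*. An inequality *involves* at most $q$ scenarios if its variables all belong to some $q$ scenarios. We identify an inequality $F\ge0$ with the affine function $F$. Norms are Euclidean and logarithms have base 2.

### 2.2 Branch-and-cut

A *disjunction* is a list of polyhedra $D_1,\dots,D_t$ in $y$-space, its *terms*, whose union contains the $y$-part of every feasible solution. A term may have any number of constraints.

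A *branch-and-cut tree* starts from a finite set of *initial inequalities*. At a node with relaxation $Q$, one may repeatedly choose a disjunction and do either of the following.

- **Cut:** add an inequality that is valid for every $Q\cap D_j$.
- **Branch:** create the children $Q\cap D_1,\dots,Q\cap D_t$.

The tree *proves the bound* $z$ if $f\ge z$ on the relaxation at every leaf. Its *size*, or number of steps, is one plus the total number of terms used. Initial inequalities are not counted. Its *rank* is the length of a longest chain of cuts, each used to derive the next. The rank is less than the size.

Split cuts, including pairing inequalities, use two terms.### 2.3 Fixing the integer variables

**Lemma 1** *Suppose a tree of size $N$ and rank $r$ proves the bound $z$ for a program with $\nu$ variables. There is a list $\mathcal L$ of at most $M=2(\nu+1)N$ affine functions with the following property. For the $y$-part of any feasible solution, there is a sequence of at most $M$ members of $\mathcal L$ such that, after substituting $y$,*

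*(i) each is zero, an initial inequality, or a nonnegative combination of two earlier members plus a nonnegative constant;*

*(ii) the last is $f-z$ or $-1$, and the derivation has depth at most $(r+1)\lceil\log(\nu+1)\rceil$.*

*Every member before the last is a nonnegative combination of initial inequalities and cuts at a node whose branching constraints $y$ satisfies.*

**Proof:** Fix a Farkas certificate for each term of each cut and for each leaf. There are at most $N$ certificates. Each writes the cut, or $f-z$, or $-1$ if the region is empty, as $G+H$. Here $G$ is a nonnegative combination of initial inequalities and earlier cuts. By Carathéodory's theorem it needs at most $\nu+1$ of them. The function $H$ depends only on $y$, and is nonnegative under the constraints of the term and the branching constraints.

Compute each $G$ by a balanced binary summation. Put the summands, the partial sums and $G+H$ in $\mathcal L$.

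Given $y$, follow children containing $y$ to a leaf. For each cut on the way, take the certificate of a term containing $y$. Stop early if $-1$ is derived. Each $H$ encountered becomes a nonnegative constant. □

The list $\mathcal L$ does not depend on $y$, so we can choose a $y$ that is typical for all its members at once.

## 3 From Short Sums to Long Sums

In this section we show that a function which is nearly additive on combinations of a few members of a derivation is nearly additive over the whole derivation. The loss is only polylogarithmic in its length. Condition (1) below is a local form of quasi-linearity as studied by Kalton [18].

Let $U$ be a vector space and let $\delta:U\to\mathbb R^n$ be linear. Let $\Lambda:U\to\mathbb R$ satisfy $\Lambda(tv)=t\Lambda(v)$ for all real $t$.

A *circuit* is a sequence of nodes $a$ carrying pairs $(v_a,\sigma_a)\in U\times\mathbb R_+$. Each node is either a *source*, or its pair is a nonnegative combination of two earlier pairs. The last node is $o$.

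**Theorem 1** *Consider a circuit with at most $M$ nodes, and let $k=\lceil\log M\rceil+2$. Suppose that $\Lambda(v_a)=0$ and $\|\delta v_a\|\le\sigma_a$ at every source. Suppose also that*
$$|\Lambda(u+v)-\Lambda(u)-\Lambda(v)|\le C(\|\delta u\|+\|\delta v\|)\tag{1}$$
*whenever $u$ and $v$ lie in a subspace spanned by $2k+1$ node vectors. Then*
$$|\Lambda(v_o)|\le1000\,Ck^3n^{3/2}\sigma_o.$$

We need two lemmas. The first says that a martingale with few states moves mostly within low-dimensional subspaces.

**Lemma 2** *Consider an acyclic Markov chain with at most $M$ states. Give each state $a$ a point $\xi_a$ in the unit ball of $\mathbb R^n$. At each nonterminal state $a$, with random successor $a'$, suppose $\xi_a=\mathbb E\,\xi_{a'}$, and put*
$$\eta(a)=\min_{\dim L\le k}\mathbb E\operatorname{dist}(\xi_{a'},L),$$
*where $L$ ranges over linear subspaces. Then the expected sum of $\eta$ along the chain is at most $9n^{3/2}$.*

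**Proof:** Let $b(a)$ be the expected sum starting from $a$. For each $g$ in the ball $B$ of radius $\sqrt{2n}$, consider the states maximizing
$$b(a)+3n\langle g,\xi_a\rangle.$$
If a terminal state is a maximizer for some $g\in B$, then $b\le6n\sqrt{2n}$ everywhere and we are done. Suppose this never happens.

All successors of a maximizer with $\eta=0$ are also maximizers. Hence each $g\in B$ has a maximizer with $\eta>0$. The standard Gaussian measure of $B$ is at least $1/2$. So one state $a$ with $\eta(a)>0$ is a maximizer on a convex body $K\subseteq B$ of measure at least $1/(2M)$.

By John's theorem [17], there are a point $\bar g$ and a centered ellipsoid $E$ with $\bar g+E\subseteq K\subseteq\bar g+nE$. Let $L_0$ be spanned by the semi-axes of $E$ of length at most $1/(2n)$. Then $K$ lies in $\dim L_0$ orthogonal slabs of width one, each of measure less than $1/2$. Thus $\dim L_0\le\log(2M)\le k-1$.

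For every state $a'$, the function $b(a)-b(a')+3n\langle g,\xi_a-\xi_{a'}\rangle$ is nonnegative on $\bar g+E$. Its value at $\bar g$ is therefore at least $\frac32\operatorname{dist}(\xi_{a'}-\xi_a,L_0)$. Averaging over the successor $a'$ gives
$$\eta(a)\ge\tfrac32\,\mathbb E\operatorname{dist}(\xi_{a'},L_0+\mathbb R\xi_a)\ge\tfrac32\eta(a),$$
a contradiction. □

The second lemma is a standard volume argument (cf. [7]).

**Lemma 3** *Given finitely many vectors $\xi_i$ and a subspace $L'$ of dimension at most $k$, some $k$ or fewer of the vectors span a subspace $L$ with $\operatorname{dist}(\xi_i,L)\le(k+1)\operatorname{dist}(\xi_i,L')$ for all $i$.*

**Proof:** For $\theta>0$, divide each $\xi_i$ by $\operatorname{dist}(\xi_i,L')+\theta$. Among the projections of the scaled vectors onto $L'$, choose a basis of their span with maximum volume. By Cramer's rule, every projection has coordinates in $[-1,1]$ in this basis. Hence every scaled vector is within $k+1$ of the span of the chosen scaled vectors. Let $\theta\to0$ along a sequence on which the choice is constant. □

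**Proof of Theorem 1:** An *expansion* replaces each non-source node by its defining combination and leaves sources unchanged. Let $p_t(a,a')\ge0$ be the coefficient of $a'$ after $t$ expansions of $a$.

Call a subspace $L\subseteq U$ *small* if it is spanned by at most $k$ node vectors. For such $L$, choose a linear map $P_L:U\to L$ such that $\delta P_Lv$ is the orthogonal projection of $\delta v$ onto $\delta L$. Define
$$d_L(v)=\operatorname{dist}(\delta v,\delta L),\qquad \Lambda_L(v)=\Lambda(v-P_Lv),$$
$$E_t^L(a)=\sum_{a'}p_t(a,a')d_L(v_{a'}),\qquad \Delta_t^L(a)=\Lambda_L(v_a)-\sum_{a'}p_t(a,a')\Lambda_L(v_{a'}).$$
Since $d_L$ is a seminorm, $d_L(v_a)\le E_t^L(a)\le E_{2t}^L(a)$. Let $E_t(a)$ be the minimum of $E_t^L(a)$ over small $L$, and let $\Delta_t(a)$ be $\Delta_t^L(a)$ for a minimizer. Both vanish at sources.

**Claim 1:** $\sum_{i\ge0}\sum_ap_{it}(o,a)E_t(a)\le9(k+1)n^{3/2}\sigma_o$ for every $t\ge1$.

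We have $\|\delta v_a\|\le\sigma_a$ at all nodes, so nodes with $\sigma_a=0$ contribute nothing. On the other nodes, use the points $\xi_a=\delta v_a/\sigma_a$ and the transition probabilities $p_t(a,a')\sigma_{a'}/\sigma_a$, with sources terminal. This is a martingale. Starting at $o$, it visits a non-source node $a$ at step $i$ with probability $p_{it}(o,a)\sigma_a/\sigma_o$. Lemma 3 gives $E_t(a)\le(k+1)\sigma_a\eta(a)$, and Lemma 2 proves the claim.

**Claim 2:** $|\Delta_t^L(a)-\Delta_t(a)|\le24Ck\,E_t^L(a)$ for every small $L$.

Let $L'$ be the minimizer. Choose a basis of $L+L'$ whose nonzero images under $\delta$ are orthonormal. Let $\ell$ be the linear function that agrees with $\Lambda$ on this basis. Adding one coordinate at a time in (1) gives $|\Lambda(u)-\ell(u)|\le4Ck\|\delta u\|$ on $L+L'$.

For a node vector $v$, put $u=(P_{L'}-P_L)v$. Then $v-P_Lv=(v-P_{L'}v)+u$ and $\|\delta u\|\le d_L(v)+d_{L'}(v)$. Another use of (1) gives
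$$|\Lambda_L(v)-\Lambda_{L'}(v)-\ell(u)|\le6Ck\,(d_L(v)+d_{L'}(v)).$$
The term $\ell(u)$ is linear in $v$, so it cancels in $\Delta_t^L(a)-\Delta_t^{L'}(a)$. What remains is at most $12Ck(E_t^L(a)+E_t^{L'}(a))$ in absolute value. This proves the claim.

Now let $L$ be the minimizer for $E_{2t}(a)$. We have
$$\Delta_{2t}^L(a)=\Delta_t^L(a)+\sum_{a'}p_t(a,a')\Delta_t^L(a'),\qquad \sum_{a'}p_t(a,a')E_t^L(a')=E_{2t}(a).$$
Claim 2 then yields
$$|\Delta_{2t}(a)|\le|\Delta_t(a)|+\sum_{a'}p_t(a,a')|\Delta_t(a')|+48Ck\,E_{2t}(a).$$
Put $S_t=\sum_{i\ge0}\sum_ap_{it}(o,a)|\Delta_t(a)|$. By Claim 1,
$$S_{2t}\le S_t+432Ck(k+1)n^{3/2}\sigma_o.$$

The span of two predecessors is small, so $E_1(a)=0$. The vectors $v-P_Lv$ occurring in $\Delta_1(a)$ therefore lie in the kernel of $\delta$, where (1) is exact. Hence $S_1=0$.

Finally take $t=2^k\ge M$, after which only sources remain. Then $|\Delta_t(o)|\le432Ck^2(k+1)n^{3/2}\sigma_o$. For $L=\{0\}$ we have $\Delta_t^L(o)=\Lambda(v_o)$ and $E_t^L(o)\le\sigma_o$. Claim 2 completes the proof. □

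## 4 The stochastic assignment problem

In the first stage, $n$ customers are assigned to $n$ distinct depots, and a stock $s_j$ is placed at depot $j$. In scenario $i$, customer $i$ demands one unit, and $w_i$ is the shortage. The problem is
$$\begin{aligned}\min\quad&f=\sum_js_j+\sum_iw_i\\ \text{s.t.}\quad&w_i+s_j\ge y_{ij}\qquad i,j=1,\dots,n,\\&y\text{ a permutation matrix},\quad s\in[0,1]^n,\quad w\ge0.\end{aligned}\tag{2}$$
Its optimal value is $n$. For arbitrary nonnegative costs $\alpha_i$ on $w_i$ and $\beta_j$ on $s_j$, it is an assignment problem with edge costs $\min\{\alpha_i,\beta_j\}$.

**Example 1** Let $|I|=|J|$. Once $y$ is fixed to a permutation $\pi$, the inequality $\sum_{i\in I}w_i+\sum_{j\in J}s_j\ge|I|$ is valid only if $\pi(I)=J$. A partial sum of intermediate size thus serves an exponentially small fraction of the permutations. □

This count is the one Jerrum and Snir [16] use for monotone circuits. Theorem 1 lets us use it for approximate derivations of arbitrary depth.

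**Theorem 2** *Let $n$ be odd and sufficiently large. Let the initial inequalities consist of the constraints of (2), any valid inequalities that each involve fewer than $n/2$ scenarios, and optionally the cutoff $f\le n-n^{-4}$. Then every branch-and-cut tree that proves a bound greater than $n-n^{-4}$ has size greater than $2^{\sqrt n/25}$.*

**Proof:** Suppose not, and put $\epsilon=n^{-4}$. We may assume that the cutoff is present. Then every leaf is infeasible, and we may take the sequences in Lemma 1 to end in $-1$. For large $n$, the list has $k=\lceil\log M\rceil+2\le\sqrt n/20$.

Associate with an affine function the vector $v=(\lambda,\mu)\in\mathbb R^{2n}$ of its coefficients on $(w,s)$. The vector of $f$ is the all-ones vector $\mathbf 1$. Let $\Lambda(v)$ be the median of $\lambda$. For a permutation $\pi$, define
$$(\delta v)_i=\mu_{\pi(i)}-\lambda_i.$$
Let $q=\lceil n/6\rceil$. The *spread* of $v$ is the $q$th largest entry of $\lambda$ minus the $q$th smallest.

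*Choice of the permutation:* We claim that for some $\pi$, every $v$ in the span of $\mathbf 1$ and any $2k+1$ list vectors has spread at most $2n\|\delta v\|$.

Suppose $v$ violates this. Then two consecutive sorted entries of $\lambda$ in the middle range differ by more than $2\|\delta v\|$. Subtract their midpoint times $\mathbf 1$ from $v$. Now $\lambda_i$ and $\mu_{\pi(i)}$ have the same strict sign for every $i$. Thus $\pi$ maps $I=\{i:\lambda_i>0\}$ onto $J=\{j:\mu_j>0\}$, where $q\le|I|\le n-q$.

For fixed $I$ and $J$, a random permutation does this with probability at most $\binom nq^{-1}\le2^{-n/6}$. A subspace of $\mathbb R^{2n}$ of dimension at most $2k+2$ meets at most $(2n)^{2k+2}$ open orthants. There are at most $M^{2k+1}$ subspaces to consider. The failure probability is therefore at most $(2nM)^{2k+2}2^{-n/6}$, which is less than one for large $n$. Fix a good $\pi$.

*Approximate additivity:* Let $u,v$ lie in one of these subspaces. Since $6(q-1)<n$, some index lies in the middle range for each of $u$, $v$ and $u+v$. At that index, each of the three entries is within the corresponding spread of its median. Hence (1) holds with $C=4n$.

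*The circuit:* Take the sequence of Lemma 1 for $\pi$. Repeat its combinations, omitting the added constants and replacing the cutoff by zero. This gives functions $F_a$ that are valid when $y=\pi$. Their vectors $v_a$ differ from list vectors by multiples of $\mathbf 1$.

Let $\sigma_a$ be twice the value of $F_a$ at the point where all entries of $s$ and $w$ equal $1/2$. Every point with $s\in[0,1]^n$ and $w_i=1-s_{\pi(i)}$ is feasible, so $\sigma_a\ge\sum_i|(\delta v_a)_i|\ge\|\delta v_a\|$. At a source, fewer than half of the entries of $\lambda$ are nonzero, so $\Lambda(v_a)=0$.

For some $\kappa\ge0$, the function $F_o+\kappa(n-\epsilon-f)$ is a negative constant. Thus $v_o=\kappa\mathbf 1$ and $\sigma_o<2\kappa\epsilon$. Theorem 1 now gives
$$\kappa=\Lambda(v_o)<8000\,k^3n^{5/2}\epsilon\,\kappa\le\kappa,$$
a contradiction. □

## 5 Stochastic lot-sizing

Let $b_i$ be the cumulative demand on $\mathcal P(i)$ and $a_i$ the capacity at node $i$. With initial inventory $s$, the lot-sizing set of [13] is
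$$X_{\rm SLP}=\Big\{(s,x,y):\ s+\sum_{j\in\mathcal P(i)}x_j\ge b_i,\ \ 0\le x_i\le a_iy_i,\ \ y_i\in\{0,1\}\ \text{ for all } i,\ \ s\ge0\Big\}.$$
We call $X_i=s+\sum_{j\in\mathcal P(i)}x_j$ the *supply* at $i$. The inventory at $i$ is $X_i-b_i$.

Take nodes $R=\{i_1,\dots,i_K\}$ with $0=b_{i_0}\le b_{i_1}\le\dots\le b_{i_K}$. Let $\mathcal V_R$ be the union of their paths and let $S\subseteq\mathcal V_R$. The tree inequality is
$$s+\sum_{j\in S}x_j+\sum_{j\in\mathcal V_R\setminus S}\phi_jy_j\ge b_{i_K},\qquad \phi_j=\min\Big\{a_j,\sum_{k:\,j\in\mathcal P(i_k)}(b_{i_k}-b_{i_{k-1}})\Big\}.\tag{3}$$

### 5.1 The capacitated case

**Theorem 3** *For every positive multiple $n$ of 6, there is a lot-sizing instance with $3n+1$ scenarios, $5n+1$ stages, capacities in $\{2,4\}$, integer demands $O(n)$ and nonnegative integer costs $O(n^2)$ that has the following property.*

*Let the initial inequalities be valid, each involving fewer than $n/2$ scenarios. Consider a tree of rank $r$ whose cuts use no branching constraints other than variable fixings. If its size is less than $2^{n/100}/(2\nu+2)$, where $\nu=O(n^2)$ is the number of variables, then any bound it proves is below the optimum by at least*
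$$\frac{n}{48(r+1)\lceil\log(\nu+1)\rceil}.$$

In particular, an exact proof has size $2^{\Omega(n)}$, whatever its rank. Dynamic programming over the $O(n)$ relevant supply levels solves these instances in polynomial time.

**Proof:** *Construction:* Start with a path of nodes $1,\dots,2n$, the *spine*, with capacity 2 and no demand. All other nodes have capacity 4.

- Attach to each spine node $j$ a *chain* of $3n$ nodes. Only its last node has demand, equal to $8n$.
- Give the last node of each chain a child with demand 1. If $j$ is odd, give it a second child with demand 3.
- Give spine node $2n$ a further child with demand $2n+1$.

Let $w_i$ be the production at the demand-1 leaf of chain $2i-1$. Call the remaining $2n+1$ leaves *balanced*. Let $H\ge0$ be the sum of $a_jy_j-x_j$ over spine and chain nodes, plus the total inventory at balanced leaves. Set
$$f=\sum_iw_i+\frac n2(s+H).$$
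Every spine or chain node has a balanced descendant, so all coefficients of variables in $f$ are nonnegative.

*Optimal value:* For fixed $y$, the constraints are difference constraints on the supplies, so some optimal solution is integral. An integral solution with $f<n/2$ would have $s=H=0$.

For even $j$, the supply at the end of chain $j$ would then be even and lie in $[8n,8n+1]$. Hence $X_j$ is divisible by 4, and $y_{2i-1}=y_{2i}=:u_i$ for all $i$. The extra child of node $2n$ forces $\sum_iu_i\le n/2$. If $u_i=0$, the supply at the end of chain $2i-1$ is a multiple of 4 and at most $8n+3$, so $w_i\ge1$. This gives $f\ge n/2$, a contradiction.

Conversely, let $\Pi$ be the polytope of vectors $u$ and chain setups, with entries in $[0,1]$, such that
$$\sum_iu_i=\frac n2,\qquad \sum_{l\in\text{chain }j}y_l+\sum_{i\le j/2}u_i=2n\quad(j=1,\dots,2n).$$
Its matrix is an interval matrix with unit columns appended, so $\Pi$ is integral.

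Given an integer point of $\Pi$ and $s\in\{0,1\}$, put $y_{2i-1}=y_{2i}=u_i$ and produce at capacity at every spine or chain setup. Chain $2i$ then ends with supply $8n+s$, and chain $2i-1$ with supply $8n+s+2u_i$. Set up at all leaves and produce their shortfalls. The result is feasible, with $H=0$, $w_i=(1-s)(1-u_i)$ and $f=n/2$. So the optimum is $n/2$.

*A typical optimal solution:* Let $F$ be affine, with coefficients $\lambda$ on $w$. Its values at the solutions just constructed, for $s=0$ and $s=1$, are affine functions $G^0$ and $G^1$ on $\Pi$. They satisfy
$$G^0-G^1=\text{const}-\sum_i\lambda_iu_i.\tag{4}$$
Put $\sigma=G^0+G^1$ and $T=\lambda_{(n/3)}-\lambda_{(2n/3)}$, where $\lambda_{(q)}$ is the $q$th largest entry.

Choose a random integer point of $\Pi$ as follows. Group the $u_i$ into consecutive pairs, and do the same with the first $2n$ setups of each chain. Independently set each pair to $(0,1)$ or $(1,0)$ by a fair coin. Use the last $n$ setups of each chain to satisfy its equation.

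Suppose $F$ is valid under some variable fixings. We claim that the event "the fixings hold and $\sigma<nT/24$" has probability less than $2^{-n/100}$.

If not, conditioning on this event lowers the entropy of the coins by at most $n/100$. A coin whose conditional mean is outside $[1/4,3/4]$ loses more than $1/6$ of a bit. By subadditivity of entropy there are at most $0.06n$ such coins. Let $\bar y\in\Pi$ be the conditional mean, and call a coordinate *free* if it lies in $[1/4,3/4]$. At most $0.12n$ of the $u_i$ are not free, and each chain has at least $n$ free coordinates.

Define a direction $h$. It adds $1/4$ to $n/6$ free $u_i$ in the top third of $\lambda$, and subtracts $1/4$ from $n/6$ free $u_i$ in the bottom third. Each prefix sum changes by at most $n/24$. Compensate for this change evenly on $n$ free coordinates of the corresponding chain.

Both $\bar y+h$ and $\bar y-h$ lie in the face of $\Pi$ defined by the fixings. The functions $G^0$ and $G^1$ are nonnegative on that face, so $|G^s(\bar y+h)-G^s(\bar y)|\le G^s(\bar y)$. By (4), $\sigma(\bar y)\ge nT/24$. This contradicts the definition of the event and proves the claim.

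The list of Lemma 1 has fewer than $2^{n/100}$ members. Hence there is an integer point of $\Pi$ at which every member of its sequence before the last satisfies
$$0\le T\le24\sigma/n.\tag{5}$$

*Induction:* At this point, we claim that a member at depth $D$ satisfies $\lambda_{(2n/3)}\le24D\sigma/n$. For initial inequalities the left side is zero. If $F=\alpha F'+\beta F''+\gamma$ with $\alpha,\beta,\gamma\ge0$, then
$$\lambda_{(2n/3)}\le\alpha\lambda'_{(n/3)}+\beta\lambda''_{(n/3)}\le\frac{24D}{n}(\alpha\sigma'+\beta\sigma'')\le\frac{24D}{n}\sigma.$$
The middle step uses (5) and the induction hypothesis.

The last member is nonnegative at our feasible solutions, so it is $f-z$. It has $\lambda=\mathbf 1$ and $\sigma=2(n/2-z)$. The depth bound of Lemma 1 gives the result. □

### 5.2 The uncapacitated case

We recall the mixing cuts of Günlük and Pochet [15]. Let $v$ be affine, let $\pi_1,\dots,\pi_q$ be affine functions of $y$ with integer coefficients, and let $0=\beta_0<\beta_1<\dots<\beta_q=C$. If all the inequalities $v+C\pi_i\ge\beta_i$ are valid for a relaxation, then
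$$F=v+\sum_i(\beta_i-\beta_{i-1})\pi_i-C\ge0\tag{6}$$
is a *mixing cut* for it. Split cuts are the case $q=2$.

Inequality (3) is also a mixing cut. Collect in $v$ its continuous terms and its terms with $\phi_j=a_j$. Let each $\pi_k$ sum the other setup variables of (3) on $\mathcal P(i_k)$, add a last function $\pi_q=1$, and take $C$ large.

Let $P_0$ be the intersection of the convex hulls of the path sets. Let $P_{r+1}$ be the set of points satisfying all mixing cuts for $P_r$. The next proof follows sets of tight integer points, as in [4, 8].

**Theorem 4** *For every $m\ge2$ there is an uncapacitated instance with four stages, $2m$ scenarios and integer cumulative demands at most $m+2$, for which $P_{m-2}\ne\operatorname{conv}(X_{\rm SLP})$.*

The order is best possible, since one round per binary variable suffices [1].

**Proof:** *Construction:* Put $\tau=m+1$, and let all capacities be $\tau+1$. The root $0$ has no demand and carries $m$ subtrees. Within subtree $k$, number the nodes as follows:

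- node 1 is a child of the root, with no demand;
- node 2 is a child of 1, with demand $k$;
- node 3 is a child of 2, with demand $\tau+1-k$;
- node 4 is a child of 1, with demand $\tau$.

For this subtree define
$$A=y_2+(\tau+1-k)y_3+X_2-\tau-1,\qquad D=X_1-\tau+2x_4,$$
$$\psi_k=\tau y_1+A+D+X_0-\tau-1.$$
We show that the following inequality is valid, but is violated in $P_{m-2}$:
$$X_0+\sum_kk\,\psi_k\ge0.\tag{7}$$

*Validity:* The demand constraints give $A\ge y_2$ and $D\ge|X_1-\tau|$. Moreover $A+D\ge1$. This is clear if $y_2=1$. If $y_2=y_3=0$, then $X_1\ge\tau+1$. If $y_2=0$ and $y_3=1$, then $A+D\ge\tau-k\ge1$. Hence $\psi_k\ge0$ when $y_1=1$.

When $y_1=0$, we have $\psi_k\ge A-1+2\max\{X_0-\tau,0\}$. This is nonnegative unless $y_2=0$ and $y_3=1$, in which case $A=X_0-k\ge0$. So $\psi_k\ge-1$ always, and $\psi_k<0$ requires $k\le X_0<k+1$. This proves (7).

*Tight points:* Fix $x_0=y_0=0$, and $y_4=1$ in every subtree. Nodes 3 and 4 produce their shortfalls. Subtree $k$ has the following plans.

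| plan | $s$ | $(y_1,y_2,y_3)$ | $X_1$ | $X_2$ | $\psi_k$ |
|---|---|---|---|---|---|
| default | $0,\dots,m$ | $(0,1,0)$ | $s$ | $\tau+1$ | 0 |
| alternative 1 | 0 | $(0,1,1)$ | 0 | $k$ | 0 |
| alternative 2 | 0 | $(1,1,0)$ | $\tau$ | $\tau+1$ | 0 |
| alternative 3 | 0 | $(1,0,0)$ | $\tau+1$ | $\tau+1$ | 0 |
| special | $k$ | $(0,0,1)$ | $k$ | $k$ | $-1$ |

Let $z^0$ have $s=0$ and all plans default. Let $z^k$ have $s=k$, with subtree $k$ special and the others default. For $I\subseteq\{1,\dots,m\}$, let $Z_I$ consist of $z^0$, the $z^k$ with $k\in I$, and the points obtained from $z^0$ by using alternatives in one or two subtrees of $I$. All these points are tight for (7), and $|Z_I|\le9m^2$.

An affine function $\pi(y)$ with integer coefficients *depends on* $k$ if some alternative in subtree $k$ changes its value. We use two facts.

(a) If $\pi$ does not depend on $k$, the special plan does not change it either, because $(0,0,1)=(0,1,1)-(1,1,0)+(1,0,0)$.

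(b) If $\pi$ depends on two members of $I$, its range on $Z_I$ has length at least 2.

*Induction:* Let $e$ be the direction that lowers $s$ by one and raises $x_2$ and $x_4$ by one in every subtree. The left side of (7) has slope $-1$ along $e$. With $\epsilon_r=(18m^2)^{-r}$, it suffices to prove
$$\frac1{|Z_I|}\Big(\sum_{z\in Z_I}z+\epsilon_re\Big)\in P_r\qquad\text{whenever }|I|\ge r+2.\tag{8}$$
For $r=0$, take a path through subtree $k$ and some $j\in I\setminus\{k\}$. The point $z^j+e$ is feasible on that path, which gives (8).

Suppose (8) holds for $r$, but fails for $r+1$ and some $I$ with $|I|\ge r+3$. Put $\epsilon=\epsilon_{r+1}$. After scaling, some mixing cut $F$ for $P_r$ has slope $-1$ along $e$ and satisfies $\sum_{z\in Z_I}F(z)<\epsilon$.

For $\theta\in(\beta_{i-1},\beta_i]$, put $\pi_\theta=\pi_i$ and $G_\theta=v+C\pi_\theta-\theta$. Each $G_\theta$ is valid for $P_r$ and has slope $-1$ along $e$. By (8),
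$$\sum_{z\in Z_J}G_\theta(z)\ge\epsilon_r\qquad\text{whenever }|J|\ge r+2.\tag{9}$$
The average of $G_\theta$ over $(0,C]$ is $F+C/2$. If $C\le\epsilon$, this contradicts (9) for $J=I$. So $C>\epsilon$.

At a feasible point $z$, write $G_\theta(z)=\rho_\theta+CN_\theta$. Here $\rho_\theta=(v(z)-\theta)\bmod C$, and $N_\theta$ is a nonnegative integer. Then $F(z)=\int_0^CN_\theta\,d\theta$.

Call $\theta$ *good* if $G_\theta<C$ throughout $Z_I$. The other values of $\theta$ have measure less than $\epsilon$. For a given $z$, the values with $\rho_\theta<\epsilon$ have measure $\epsilon$. Thus every $z\in Z_I$ has a good $\theta(z)$ with $G_{\theta(z)}(z)<\epsilon$.

For good $\theta$ and $\theta'$, the difference $G_\theta-G_{\theta'}$ lies in $(-C,C)$ on $Z_I$. By (b), $\pi_\theta-\pi_{\theta'}$ depends on at most one member of $I$. Put $\theta_0=\theta(z^0)$. For good $\theta$, no two of the functions $\pi_\theta-\pi_{\theta_0}$ can depend on different members of $I$, since their difference would depend on both. By (a), there is a $k\in I$ such that all of them are constant on $Z_{I\setminus\{k\}}$. For $z$ in this set,
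$$G_{\theta_0}(z)=G_{\theta(z)}(z)+G_{\theta_0}(z^0)-G_{\theta(z)}(z^0)<2\epsilon.$$
Summing over $z$ contradicts (9). □

### 5.3 Separation

**Theorem 5** *Deciding whether a point violates some tree inequality (3) is strongly NP-complete. This holds for uncapacitated three-stage instances, and for points that satisfy the LP relaxation and all inequalities (3) with $|R|=1$.*

**Proof:** Membership in NP is clear. We reduce from vertex cover. Take a graph with edges $1,\dots,m$, where $m\ge3$, with no isolated vertices, and an integer $\kappa\le m$.

The root has one child $v$ for each vertex, and none of these nodes has demand. For each edge $e$ incident to $v$, node $v$ has a child $(v,e)$ with demand $e$. All capacities are $m$. Consider the point
$$x_0=y_0=0,\qquad x_v=\frac1{2m},\quad y_v=1,\qquad x_{(v,e)}=e-1,\quad y_{(v,e)}=\frac{e-1}m,$$
$$s=\frac{m+1}2-\frac{\kappa+1/2}{2m}.$$
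It satisfies the LP relaxation because $s\ge1$.

Members of $R$ with zero increment can be dropped. So we may assume that $R$ consists of leaves with distinct demands $e_1<\dots<e_q$. Put $e_0=0$, and suppose these leaves have $t$ distinct parents. The best $S$ charges $\min\{x_j,\phi_jy_j\}$ at each node, so the violation is
$$\sum_{i=1}^q(e_i-e_{i-1})\frac{m+1-e_i}{m}-\frac t{2m}-s.$$
The sum equals $(m+1)/2$ when $q=m$, and each omitted edge lowers it by at least $1/m$. The violation is therefore at most
$$\frac{\kappa+1/2-t-2(m-q)}{2m},$$
with equality when $q=m$. It is negative when $q=1$.

A vertex cover of size at most $\kappa$ gives a violated inequality with $q=m$. Conversely, a violation implies $t+(m-q)\le\kappa$. The $t$ parents, together with one endpoint of each omitted edge, then form such a cover. □

## 6 Conclusions and future research

Complete knowledge of the scenario hulls does not guarantee a short branch-and-cut proof, even for a polynomially solvable stochastic program. Our bounds concern the original variables and disjunctions on the integer ones, and new variables can avoid them. In (2), for example, the products $t_{ij}=s_jy_{ij}$ satisfy $\sum_it_{ij}=s_j$ and $w_i\ge1-\sum_jt_{ij}$, which give $f\ge n$ at once.

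Three questions remain. We do not know whether the exponent $\sqrt n$ in Theorem 2 can be raised to $n$. We do not know whether Theorem 3 extends to cuts derived from a cutoff or from general branching constraints. Finally, Theorem 4 bounds only the number of rounds. Whether uncapacitated or constant-capacity stochastic lot-sizing always has branch-and-cut proofs of polynomial size is not settled here.
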